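# The graphical relaxation: Quadratic loss of dimension in the Symmetric Traveling Salesman Polytope

Claude

*Autonomous unpublished manuscript*

Naddef and Rinaldi proved that every nontrivial facet of the Symmetric Traveling Salesman Polytope STSP($n$), written in tight triangular form, gives a facet of the graphical relaxation GTSP($n$), and they asked about the converse. Oswald, Reinelt and Theis showed that the converse fails for $n\ge 9$. We determine the order of magnitude of this failure. Every tight triangular facet of GTSP($n$), $n\ge4$, contains at least one third as many linearly independent Hamiltonian cycles as a facet of STSP($n$). For every $\eta>0$ and all large $n$, some tight triangular facet contains at most $8/9+\eta$ times as many. Hence the largest codimension in STSP($n$) of a face induced by such a facet is $\Theta(n^2)$. The examples come from a probabilistic existence argument, and the loss persists after up to $n/(\log n)^3$ applications of 1-node lifting.

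*Key words:* Symmetric traveling salesman problem, graphical traveling salesman problem, facet, tight triangular inequality, codimension, node lifting.

## 1. Introduction and notation

We write $K_n=(V_n,E_n)$ for the complete graph on $n\ge4$ nodes. For a family $F$ of edges, possibly with repetitions, $\chi^F\in\mathbb R^{E_n}$ is the vector of multiplicities and $c(F)=c\chi^F$. A *tour* is a family of edges that forms a connected spanning multigraph with all degrees even. The convex hull of the tours is the full dimensional polyhedron GTSP($n$) of Cornuéjols, Fonlupt and Naddef (1985). The convex hull of the Hamiltonian cycles is its face STSP($n$), of dimension $|E_n|-n$.

Let $cx\ge c_0$ be valid for GTSP($n$). A tour of $c$-length $c_0$ is *extremal*. For a node $u$ put
$$\Delta_c(u)=\{(a,b)\in E_n \mid a,b\neq u,\ c(a,b)=c(a,u)+c(u,b)\}.$$
The inequality is *tight triangular* (TT) if $c$ satisfies the triangle inequality and no set $\Delta_c(u)$ is empty. We use two results of Naddef and Rinaldi (1993).

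- **(NR1)** Every facet of GTSP($n$) is defined by a trivial inequality $x_e\ge0$, by a degree inequality $x(\delta(u))\ge2$, or by a TT inequality (their Proposition 2.2).
- **(NR2)** If a TT inequality defines a facet of GTSP($n$), then every edge lies in an extremal Hamiltonian cycle (their Corollary 2.6).

The *Hamiltonian rank* $\rho(c)$ is the maximum number of extremal Hamiltonian cycles with linearly independent incidence vectors. A TT facet of GTSP($n$) has $c_0>0$, and it meets STSP($n$) in a face of dimension $\rho(c)-1$. This face is a facet exactly when $\rho(c)=|E_n|-n$. We call $|E_n|-n-\rho(c)$ the *defect* of the inequality.

Theorem 2.11 of Naddef and Rinaldi (1993) says that every nontrivial facet of STSP($n$) comes from a TT facet of GTSP($n$). The same paper asks whether all TT facets have defect zero, and gives sufficient conditions, which are applied to large families in Naddef and Rinaldi (2007). Oswald, Reinelt and Theis (2005, 2007) proved that facets of positive defect, which they call *non-NR facets*, exist for $n\ge9$; see also Theis (2005). Theis (2014) describes these facets as the new vertices of a subdivision of part of the polar of STSP($n$). The question also has a computational side, since separation methods such as that of Applegate, Bixby, Chvátal and Cook (2001) work with the graphical polyhedron.

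The size of the defect measures how much is lost by working in the relaxation. Counting edges in (NR2) gives only $\rho(c)\ge(n-1)/2$. As far as we know, the works above give neither a quadratic lower bound on the rank nor facets of quadratic defect. We obtain both. If $D(n)$ is the largest defect of a TT facet of GTSP($n$), then
$$\left(\tfrac19-o(1)\right)|E_n|\ \le\ D(n)\ \le\ \tfrac23\,(|E_n|-n). \tag{1.1}$$
Thus the converse of the theorem of Naddef and Rinaldi holds up to a constant factor in the dimension, and this factor cannot tend to one. We do not determine the best constant.

In Section 2 we prove the upper bound in (1.1). In Section 3 we construct facets of GTSP($n$) for which we control the coefficients between long paths. In Section 4 we choose these coefficients at random, and show that the extremal Hamiltonian cycles satisfy quadratically many equations, whatever the remaining coefficients are. We then show that almost all of these equations survive $n/(\log n)^3$ applications of 1-node lifting.

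## 2. A lower bound on the Hamiltonian rank

Throughout this section $cx\ge c_0$ is a TT inequality defining a facet of GTSP($n$). We write $ab$ for the edge $(a,b)$. Let $W$ be the linear span of the incidence vectors of the extremal Hamiltonian cycles. Let $S$ be the span of the *shortcuts*
$$s_{uab}=\chi^{ab}-\chi^{ua}-\chi^{ub},\qquad ab\in\Delta_c(u).$$
The first lemma restates the shortcut reduction of Naddef and Rinaldi (1993); compare Theis (2010).

**Lemma 2.1.** $W+S=\mathbb R^{E_n}$.

**Proof.** Since $c_0>0$, the extremal tours span $\mathbb R^{E_n}$. Take an Euler walk of an extremal tour that is not a Hamiltonian cycle. Skip one passage $a,u,b$ through a node $u$ that is visited more than once. The new tour has fewer edges and is not longer, so it is extremal.

If $a\ne b$, we have added a shortcut. If $a=b$, then $c(u,a)=0$ and we have added $-2\chi^{ua}=s_{uaz}+s_{auz}\in S$, where $z$ is any third node. Induction on the number of edges completes the proof. □

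A *square* is a vector **of $W$** of the form $\chi^{ab}-\chi^{bu}+\chi^{up}-\chi^{pa}$, with $a,b,u,p$ distinct. An edge $au$ is *pendant at $a$* if $K_n-a$ has a Hamiltonian cycle of length $c_0-2c(a,u)$.

**Lemma 2.2.** *Let $ab\in\Delta_c(u)$. After exchanging $a$ and $b$ if necessary, one of the following holds.*

(a) *There are three linearly independent squares whose supports meet pairwise and together consist of eight edges, among them $ab$, $ua$ and $ub$.*

(b) *The edge $au$ is pendant at $a$, and $ab$ and $ub$ belong to one square.*

**Proof.** By (NR2) there is an extremal Hamiltonian cycle $H$ containing $ab$. Orient it so that $b$ follows $a$, and let $p$ and $q$ be the predecessor and the successor of $u$.

*Case (a).* $p\ne b$ and $q\ne a$. Consider the Hamiltonian cycles
$$\begin{aligned}
H_1&=H-ab-pu+ap+bu,\\
H_2&=H-ab-uq+au+bq,\\
H_3&=H-ab-pu-uq+au+ub+pq.
\end{aligned}$$
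Since $c(a,b)=c(a,u)+c(u,b)$, the triangle inequality shows that none is longer than $H$. So all three are extremal. The vectors $\chi^{H_1}-\chi^H$, $\chi^{H_2}-\chi^H$ and $\chi^{H_3}-\chi^{H_1}$ are squares with supports
$$\{ab,pu,ap,bu\},\qquad \{ab,uq,au,bq\},\qquad \{uq,au,pq,ap\}.$$
They are independent because each of $pu$, $bq$, $pq$ occurs only once.

*Case (b).* The node $u$ is adjacent in $H$ to $a$ or to $b$. By symmetry assume $q=a$; then $p\neq b$. The cycle $H_1$ is again extremal and gives the required square. Moreover, $H-ua-ab+ub$ is a Hamiltonian cycle of $K_n-a$ of length $c_0-2c(a,u)$. □

**Theorem 2.3.** *Every* TT *inequality defining a facet of* GTSP($n$), $n\ge4$, *satisfies*
$$\rho(c)\ge\tfrac13(|E_n|-n).$$

**Proof.** For every node $a$ at which some edge is pendant, choose one such edge $au_a$. Let $X_0$ be the set of chosen edges, so that $|X_0|\le n$. For $X\subseteq E_n$, let $w(X)$ be the dimension of the space of vectors of $W$ supported in $X$. Take an inclusionwise maximal set $X\supseteq X_0$ with
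$$3w(X)\ge |X|-|X_0|. \tag{2.1}$$
We establish three properties of $X$.

(i) *A square that meets $X$ is supported in $X$.* Otherwise adding its support adds at most three edges and increases $w$.

(ii) *The eight edges of Lemma 2.2(a) belong to $X$.* Otherwise, by (i), none of them does. Adding them increases $w$ by at least three.

(iii) *Every pendant edge belongs to $X$.* Suppose that $au\notin X$ is pendant at $a$. A Hamiltonian cycle of $K_n-a$ together with any doubled edge at $a$ is a tour. Hence every edge pendant at $a$ is a shortest edge at $a$, and $c(a,u)=c(a,u_a)$.

Let $\Gamma$ be a Hamiltonian cycle of $K_n-a$ of length $c_0-2c(a,u)$. For $v\in\{u,u_a\}$ and a neighbor $z$ of $v$ in $\Gamma$, the cycle
$$H(v,z)=\Gamma-vz+va+az$$
is extremal, by the triangle inequality. The two choices of $z$ differ by a square, whose support we call $Q(v)$.

If $u$ and $u_a$ are adjacent in $\Gamma$, then $Q(u)$ contains $au_a$ and $uu_a$, while $Q(u_a)$ contains $uu_a$ and $au$. Two applications of (i) give $au\in X$, a contradiction.

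Otherwise $au\notin Q(u)\cup Q(u_a)$. Add to $X$ first $Q(u_a)$, then $Q(u)$, and then $au$. Each of the first two steps either changes nothing, or adds at most four edges and increases $w$. The last step adds one edge and increases $w$, because of a vector $\chi^{H(u,z)}-\chi^{H(u_a,z')}$. So $3w(X)-|X|$ changes by at least $-1-1+2=0$, contrary to maximality. This proves (iii).

Partition $E_n-X$ into classes $C_1,\dots,C_t$ by the equivalence relation generated by lying in a common square. A class can be grown from one edge by adding squares, each of which brings between one and three new edges. So $C_i$ supports at least $(|C_i|-1)/3$ independent squares.

Consider the surjective linear map $\sigma(x)=(x(C_1),\dots,x(C_t))$. It vanishes on all vectors supported in $X$ and on all squares. It also vanishes on every shortcut $s_{uab}$. In case (a) of Lemma 2.2 this follows from (ii). In case (b) we have $au\in X$ by (iii), and the edges $ab$ and $ub$, which have opposite signs, lie both in $X$ or both in one class.

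By Lemma 2.1, $\sigma(W)=\mathbb R^t$. Therefore
$$\rho(c)=t+\dim(W\cap\ker\sigma)\ \ge\ t+w(X)+\sum_{i=1}^t\frac{|C_i|-1}{3}\ \ge\ \frac{|E_n|-n}{3}.\qquad\square$$

## 3. Ring inequalities

Fix integers $k\ge2$ and $N\ge36$. For $i=1,\dots,k$, let $P_i$ be a path with nodes $v^i_1,\dots,v^i_N$. These disjoint paths are the *lines*. An edge joining two different lines is a *cell*, and the $N^2$ cells between two given lines form a *block*. When the block of $P_i$ and $P_j$ is understood, we write $(s,t)$ for the cell $(v^i_s,v^j_t)$.

Two cells $e=(s,t)$ and $e'=(s',t')$ of one block have *offset* $(|s-s'|,|t-t'|)$. Their *distance* is the sum of these two numbers. Cells of different blocks are at infinite distance. Put $\pi(0)=0$ and $\pi(x)=x-2$ for $x\ge1$, and let
$$\lambda(e,e')=-\pi(|s-s'|)-\pi(|t-t'|).$$

**Definition 3.1.** Two cells of one block are *in conflict* if $\lambda(e,e')>0$. A set of cells is *admissible* if no two of them are in conflict.

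The conflicts are the offset $(1,1)$, with $\lambda=2$, and the offsets $(0,1)$, $(1,0)$, $(1,2)$, $(2,1)$, with $\lambda=1$. So a cell is in conflict with at most 16 cells, all within distance 3.

In this section $Z$ is an inclusionwise maximal admissible set. Every cell is then within distance 3 of $Z$. We build a graph $G(Z)$ as follows.

1. For $i=1,\dots,k$, close $P_i$ into a cycle $R_i$ by a new path of 16 edges. The middle node of this path is the *hub* of $R_i$.
2. Add a cycle $R_0$ with $17+\tau$ nodes, where $0\le \tau<k$. Choose on it two adjacent nodes $o,o'$ and a hub at least 8 edges away from both. The cycles $R_0,\dots,R_k$ are the *rings*.
3. Add $k$ nodes, the *connectors*, each adjacent to all $k+1$ hubs.
4. Add the cells of $Z$ and the edges $(v^i_1,o)$ and $(v^i_N,o')$ for $i=1,\dots,k$. All these edges are the *bridges*.

The graph has $n=k(N+16)+17+\tau$ nodes, and for fixed $k$ every large $n$ has this form. At most $17k+16$ nodes lie outside the lines; we call them *auxiliary*.

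Let $d=N-3$. Give length $\ell_e=1$ to the edges of the lines, length $d$ to the other ring edges, and length $12d$ to the bridges and connector edges. Put
$$\ell_0=\sum_{i=0}^k\ell(R_i)+12d(2k+2).$$

**Lemma 3.2.** *Every tour of $G(Z)$ has $\ell$-length at least $\ell_0$.*

**Proof.** Let $T$ be a tour with $b$ bridges, counted with multiplicity, and let $b_i$ be the number of their ends on $R_i$. Let $T_i$ be the part of $T$ on $R_i$, and put $\xi_i=\ell(T_i)-\ell(R_i)$.

Every component of $(V(R_i),T_i)$ contains the hub or the end of a bridge of $T$. Hence $T_i$ omits at most $1+b_i$ edges of $R_i$, and
$$\xi_i\ge-(1+b_i)d. \tag{3.1}$$
Along the ring, the parity of the multiplicity changes exactly at the nodes of odd degree in $T_i$. An arc with odd multiplicities contributes at least 0 to $\xi_i$. An arc with even multiplicities contributes at least its length minus twice the length of its omitted edges. This gives the following bounds.

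- If $b_i=0$, all multiplicities have the same parity and at most one edge is omitted. So $\xi_i\ge0$.
- If $b_i=1$, the odd nodes are the hub and the end of the bridge. One arc between them is odd, so $T_i$ is connected. The other arc is even, has length at least $8d$ and omits at most one edge. So $\xi_i\ge6d$.
- If $b_i=2$, consider the arc between the two ends that contains the hub, or the whole ring if the ends coincide. If it is even, then $\xi_i\ge16d-6d=10d$. If it is odd, then $T_i$ is connected, and the remaining arc is even and omits at most one edge. In both cases $\xi_i\ge0$ for coinciding ends, $\xi_i\ge\pi(|s-s'|)$ for ends $v^i_s,v^i_{s'}$, and $\xi_0\ge-d$ for ends $o,o'$.

If $b=0$, every hub has at least two connector edges in $T$, and the lemma follows. In general $T$ has at least $2k$ connector edges, so it suffices to show that $12db+\sum_i\xi_i\ge24d$.

For $b=1$, two rings have $\xi_i\ge6d$. For $b\ge3$, we apply (3.1) to the rings with $b_i\ge1$ and get $\sum_i\xi_i\ge-4db$. Both estimates suffice.

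For $b=2$ we need $\sum_i\xi_i\ge0$. If the two bridges do not join the same pair of rings, then at least two rings have $b_i=1$ and at most one has $b_i=2$, so the sum is positive. If they are copies of one edge, the sum is nonnegative. If they are cells $e,e'$ of one block, it is at least $-\lambda(e,e')\ge0$. If they are $(v^i_1,o)$ and $(v^i_N,o')$, it is at least $\pi(N-1)-d=0$. □

For $i=1,\dots,k$, let $B_i$ consist of all the rings and of a cycle that alternates between the $k$ connectors and the $k$ hubs not on $R_i$. The following are tours of $\ell$-length $\ell_0$:
$$B_i+2\{e\},\qquad e\text{ a bridge with an end on }P_i, \tag{3.2}$$
$$B_i+(v^i_1,o)+(v^i_N,o')-(o,o')+P_i-2\{f\},\qquad f\in P_i. \tag{3.3}$$
Doubling a path except for one edge, as in (3.3), is the device used for the path inequalities by Cornuéjols, Fonlupt and Naddef (1985).

**Definition 3.3.** A *ring inequality* for $Z$ is a TT inequality $cx\ge c_0$ defining a facet of GTSP($n$) such that $c(v^1_1,v^1_2)=1$ and all tours (3.2) and (3.3) are extremal.

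**Lemma 3.4.** *A ring inequality for $Z$ exists.*

**Proof.** Put $\ell_e=\ell_0$ on the edges of $K_n$ outside $G(Z)$. By Lemma 3.2, $\ell x\ge\ell_0$ is a supporting inequality of GTSP($n$). It is therefore a combination, with positive multipliers, of facet-defining inequalities. Each of these holds with equality on the tours (3.2) and (3.3).

One of them has a positive coefficient on $(v^1_1,v^1_2)$, which we scale to 1. It is not trivial, since this edge lies in the tours (3.2). It is not a degree inequality, since both $v^1_1$ and $v^1_2$ have degree 4 in (3.3) when $i=1$ and $f$ is the last edge of $P_1$. By (NR1) it is tight triangular. □

We do not compute all the coefficients of a ring inequality. The next lemma contains what we need.

**Lemma 3.5.** *In a ring inequality all edges of the lines have coefficient 1, and all bridges have the same coefficient $r\ge N/2-4$. The function $g(e)=c_e-r$ on the cells satisfies*
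$$0\le g(e)\le\operatorname{dist}(e,Z), \tag{3.4}$$
$$g(e)+g(e')\ge\lambda(e,e')\quad\text{for cells }e,e'\text{ of one block}. \tag{3.5}$$

**Proof.** By (3.2), all bridges with an end on $P_i$ have coefficient $(c_0-c(B_i))/2$. Every block meets $Z$, so this number $r$ does not depend on $i$.

By (3.3), $c(P_i)-2c_f=c(o,o')$ for all $f\in P_i$. Hence all edges of all lines have coefficient $c(o,o')/(N-3)$, which is 1 by our scaling.

For every cell $e$ with an end on $P_i$, the family $B_i+2\{e\}$ is a tour. So $g(e)\ge0$. The upper bound in (3.4) is the triangle inequality.

To prove (3.5), add $e$ and $e'$ to $B_i$, where $P_i$ is one of their two lines. On each line where their ends differ, double the subpath between the ends and delete both copies of one of its edges. The result is a tour of length $c_0+g(e)+g(e')-\lambda(e,e')$.

Finally, take (3.3) with $i=1$ and $f$ the last edge of $P_1$. Replacing one copy of the path from $v^1_1$ to $v^1_{N-1}$ by a single edge gives a tour. Hence
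$$N-2\le c(v^1_1,v^1_{N-1})\le c(v^1_1,v^2_1)+c(v^2_1,v^1_{N-1})\le2(r+3).\qquad\square$$

Put $\kappa=60k$. A *segment* is a set of at most $\lceil N/3\rceil$ consecutive nodes of a line.

**Lemma 3.6.** *Let $H$ be an extremal Hamiltonian cycle of a ring inequality.*

(a) *At most two edges of $H$ join two given segments of different lines.*

(b) *At most $\kappa$ edges of $H$ have exactly one end on a given line.*

(c) *$H$ does not contain two cells of one block with offset $(0,1)$, $(1,0)$, $(0,2)$ or $(2,0)$.*

**Proof.** (a) Orient $H$. Among three such edges, two go in the same direction, say from $a$ to $w$ and from $a'$ to $w'$. Replace them by $(a,a')$ and $(w,w')$. This gives a shorter Hamiltonian cycle, because each new edge has length less than $N/3\le r$.

(b) Divide every line into three segments. By (a), at most $18(k-1)$ of the edges in question are cells. At most $2(17k+16)$ of them have an auxiliary end.

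(c) Such cells have a common node. Removing it from the cycle saves at least $2r-2$. Inserting it again next to one of its neighbors on its own line costs at most 2. Since $r>2$, the new cycle is shorter. □

## 4. Facets with quadratic defect

The facet selected in Lemma 3.4 may have many extremal cycles that we have not prescribed. We show that, for a suitable $Z$, they all use almost every cell in one of a few ways. The set $Z$ will be a square lattice with a small proportion of random irregularities. The lattice supplies the equations, and the irregularities exclude the cycles that would violate them.

In what follows $k$ and $\varepsilon\in(0,1/288)$ are fixed, $N$ tends to infinity, and $h=\lceil(\log N)^2\rceil$.

### 4.1. Rich sets of cells

**Definition 4.1.** An *array* consists of a line $P$, an integer $p\le\kappa$, nodes $a^\alpha_l$ on $P$ and nodes $w^\alpha_l$ on the other lines, for $1\le\alpha\le h$ and $1\le l\le p$, such that:

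(i) any two of these nodes that lie on one line and have different superscripts are at least 7 edges apart;

(ii) every set $Y^{\alpha\beta}=\{(a^\alpha_l,w^\beta_l)\mid 1\le l\le p\}$ is admissible.

A set $Z$ is *rich* if for every array there are $\alpha\ne\beta$ with $Y^{\alpha\beta}\cup Y^{\beta\alpha}\subseteq Z$.

A cell $(s,t)$ is a *lattice cell* if $s$ and $t$ are multiples of 3. It is *regular* for $Z$ if the nine cells $(s+x,t+y)$ with $x,y\in\{-3,0,3\}$ exist and belong to $Z$.

**Lemma 4.2.** *For large $N$ there is a rich maximal admissible set $Z$ with at least*
$$(1-288\varepsilon)\binom k2\left(\lfloor N/3\rfloor-2\right)^2$$
*regular lattice cells.*

**Proof.** Mark every cell independently with probability $\varepsilon$. Take the marked cells and the lattice cells, and keep those that are in conflict with no marked cell. No two lattice cells are in conflict, so the resulting set is admissible. Extend it to a maximal admissible set $Z$.

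There are $\binom k2(\lfloor N/3\rfloor-2)^2$ lattice cells for which all nine cells exist. Each fails to be regular with probability at most $9\cdot16\varepsilon$. By Markov's inequality, the required number are regular with probability at least $1/2$.

Fix an array. For $\alpha<\beta$, consider the event that all cells of $Y^{\alpha\beta}\cup Y^{\beta\alpha}$ are marked and no cell in conflict with one of them is marked. This event implies $Y^{\alpha\beta}\cup Y^{\beta\alpha}\subseteq Z$.

By (i), sets $Y^{\alpha\beta}$ with different ordered pairs of superscripts are at distance at least 7. So the events are independent. Together with (ii), this also shows that each event prescribes consistently the state of at most $34\kappa$ cells. The probability that none of them occurs is therefore at most
$$(1-\varepsilon^{34\kappa})^{h(h-1)/2}=\exp(-\Omega(\log^4N)).$$
There are at most $\kappa(kN)^{2\kappa h}=\exp(O(\log^3N))$ arrays. Hence $Z$ is rich with probability tending to 1. □

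From now on $Z$ is as in Lemma 4.2, and $cx\ge c_0$ is any ring inequality for $Z$.

### 4.2. Equations satisfied by the extremal cycles

**Definition 4.3.** A cell $e$ of an extremal Hamiltonian cycle $H$ is *justified in $H$* if $g(e)=0$, or if $H$ contains a cell $e'$ in conflict with $e$ such that $g(e)+g(e')=\lambda(e,e')$. A cell is *exceptional* if it belongs to some extremal Hamiltonian cycle in which it is not justified.

**Lemma 4.4.** *The number of exceptional cells is $O(N^{3/2})$.*

**Proof.** We show that, for large $N$, no block contains $\sqrt N$ or more exceptional cells that are pairwise disjoint. The ends of a maximal disjoint family then cover all exceptional cells of the block, and the lemma follows.

Suppose that such cells exist. For each of them choose an extremal Hamiltonian cycle in which it is not justified. Let $P$ be one of the two lines of the block.

*Step 1: an exchange inequality.* Traverse each chosen cycle $H^\alpha$, starting by entering $P$ through its exceptional cell. List the edges with exactly one end on $P$ in the order met, as
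$$(a^\alpha_1,w^\alpha_1),\dots,(a^\alpha_p,w^\alpha_p),\qquad a^\alpha_l\in V(P).$$
By Lemma 3.6(b), $p\le\kappa$. Deleting these edges leaves paths from $a^\alpha_{2l-1}$ to $a^\alpha_{2l}$ that cover $V(P)$, and paths from $w^\alpha_{2l}$ to $w^\alpha_{2l+1}$ that cover the other nodes. Here indices are taken modulo $p$, and a path may be a single node.

Let $H^\alpha$ and $H^\beta$ have the same $p$. The inner paths of $H^\alpha$, the outer paths of $H^\beta$ and the edges $(a^\alpha_l,w^\beta_l)$ form a Hamiltonian cycle. The same holds with $\alpha$ and $\beta$ exchanged. Both new cycles have length at least $c_0$, so
$$\sum_{l=1}^p\left[c(a^\alpha_l,w^\beta_l)+c(a^\beta_l,w^\alpha_l)-c(a^\alpha_l,w^\alpha_l)-c(a^\beta_l,w^\beta_l)\right]\ge0. \tag{4.1}$$

*Step 2: a homogeneous subfamily.* This is an extraction in the manner of Erdős and Rado (1960). Record for each member of the family:

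- the number $p$;
- for each $l$, the line containing $w_l$, or the node $w_l$ itself if it is auxiliary;
- for any two of the nodes $a_1,\dots,a_p,w_1,\dots,w_p$ on a common line, the minimum of 6 and the number of edges between them.

The number of possible records depends only on $k$. Keep a largest subfamily with a common record.

Among any $M$ members, a given coordinate $a_l$ or $w_l$ is either constant on at least $\sqrt M$ members, or takes distinct values on at least $\sqrt M$ members. Apply this to all $2p$ coordinates in turn. We retain $N^{\Omega(1)}$ members on which each coordinate is constant or injective.

Let $J$ be the set of indices $l$ for which both $a_l$ and $w_l$ are injective. Then $1\in J$, and $w_l$ lies on a line for all $l\in J$. Say that two members clash if a node of one and a node of the other, both with index in $J$, lie on one line at most 6 edges apart. By injectivity, a member clashes with at most $13(2\kappa)^2$ others. So for large $N$ we can keep $h$ members without clashes. We number them $1,\dots,h$.

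The terms of (4.1) with $l\notin J$ vanish. Writing $g^{\alpha\beta}=\sum_{l\in J}g(a^\alpha_l,w^\beta_l)$, we obtain
$$g^{\alpha\beta}+g^{\beta\alpha}\ge g^{\alpha\alpha}+g^{\beta\beta}. \tag{4.2}$$

*Step 3: the contradiction.* Call distinct $l,l'\in J$ *close* if the cells $(a^\alpha_l,w^\beta_l)$ and $(a^\alpha_{l'},w^\beta_{l'})$ lie in one block and both entries of their offset are at most 5. Since the record is common, neither this relation nor the offset of a close pair depends on $\alpha$ and $\beta$. By Lemma 3.6(a), applied to $H^1$, each index is close to at most one other. So $J$ splits into *groups*, which are close pairs or single indices.

Let $\mu$ be the sum of $\lambda$ over the pairs that are in conflict. By (3.4) and (3.5), such a pair contributes at least its $\lambda$ to $g^{\alpha\alpha}$, and every other group contributes at least 0. The inequality is strict for the group containing the index 1, since that cell is not justified. Hence
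$$g^{\alpha\alpha}>\mu\quad\text{for all }\alpha. \tag{4.3}$$

We now select cells for every group, omitting the superscript $\alpha$ on $a$ and $\beta$ on $w$.

- For a group without conflict, select its own cells.
- For a pair $l<l'$ with offset $(0,1)$, $(1,0)$ or $(1,1)$, select $(a_l,w_l)$.
- For a pair $l<l'$ whose $a$-nodes are one edge apart and whose $w$-nodes are two edges apart, select $(a_l,w_l)$ and $(a_l,w_{l'})$.
- For a pair $l<l'$ whose $a$-nodes are two edges apart and whose $w$-nodes are one edge apart, select $(a_l,w_l)$ and $(a_{l'},w_l)$.

Let $Y^{\alpha\beta}$ be the set of selected cells. The cells selected for one group are not in conflict, and each is within distance 1 of a cell of the group. Cells selected for different groups are therefore at distance at least 4. So $Y^{\alpha\beta}$ is admissible.

The selection uses at most $\kappa$ pairs of subscripts, and these do not depend on $\alpha$ and $\beta$. It thus defines an array. Since $Z$ is rich, there are $\alpha\ne\beta$ with $Y^{\alpha\beta}\cup Y^{\beta\alpha}\subseteq Z$.

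The distances from the cells of a group to its selected cells add up to $\lambda$ for a pair in conflict, and to 0 otherwise. By (3.4), $g^{\alpha\beta}\le\mu$ and $g^{\beta\alpha}\le\mu$. This contradicts (4.2) and (4.3). □

The *side cells* of a regular lattice cell $(s,t)$ are the four cells $(s\pm1,t)$ and $(s,t\pm1)$.

**Lemma 4.5.** *Let $(s,t)$ be a regular lattice cell. Its side cells have $g=1$. If none of them is exceptional, then every extremal Hamiltonian cycle satisfies*
$$x(s-1,t)+x(s+1,t)=x(s,t-1)+x(s,t+1). \tag{4.4}$$

**Proof.** By (3.4) and (3.5), a cell at offset $(0,1)$ or $(1,0)$ from a cell of $Z$ has $g=1$, and a cell at offset $(1,1)$ has $g=2$. Consequently, for $|s'-s|\le4$ and $|t'-t|\le4$, the value $g(s',t')$ is the number of coordinates of $(s',t')$ that are not multiples of 3.

By Lemma 3.6(c), each side of (4.4) is at most 1. By symmetry it suffices to show that an extremal Hamiltonian cycle $H$ containing $e=(s+1,t)$ contains $(s,t-1)$ or $(s,t+1)$.

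Since $e$ is justified and $g(e)=1$, the cycle contains a cell $e'$ in conflict with $e$ such that $g(e')=\lambda(e,e')-1$.

*Case (a).* $\lambda(e,e')=1$. Then $e'$ is a lattice cell. The only lattice cell in conflict with $e$ is $(s,t)$, and Lemma 3.6(c) excludes it.

*Case (b).* $\lambda(e,e')=2$. Then $g(e')=1$, and $e'$ is one of $(s,t\pm1)$ and $(s+2,t\pm1)$. The last two cells have $g=2$, so $e'=(s,t\pm1)$. □

**Theorem 4.6.** *For every $\eta>0$ and all sufficiently large $n$, there is a* TT *inequality $cx\ge c_0$ defining a facet of* GTSP($n$) *with*
$$\rho(c)\le\left(\tfrac89+\eta\right)|E_n|.$$

**Proof.** Choose $k$ and $\varepsilon$ so that
$$\theta=\tfrac19(1-288\varepsilon)(1-1/k)>\tfrac19-\eta.$$
Write $n=k(N+16)+17+\tau$ with $0\le\tau<k$. Take $Z$ from Lemma 4.2 and a ring inequality from Lemma 3.4.

The equations (4.4) for different lattice cells are homogeneous and have disjoint supports, so they are linearly independent. We have $|E_n|=(1+o(1))k^2N^2/2$. By Lemmas 4.2, 4.4 and 4.5, at least $(\theta-o(1))|E_n|$ of these equations hold for all extremal Hamiltonian cycles. Hence $\rho(c)\le(1-\theta+o(1))|E_n|$. □

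Theorems 2.3 and 4.6 together prove (1.1).

### 4.3. Node lifting

One may try to remove the defect by adding nodes. By Theorem 4.2 of Naddef and Rinaldi (1993), a facet of GTSP($n+1$) obtained by 1-node lifting from a TT facet of GTSP($n$) is tight triangular and has the same right-hand side. The next theorem therefore applies to every sequence of at most $n/(\log n)^3$ such liftings, including zero-liftings.

**Theorem 4.7.** *Let $\eta>0$, let $n$ be sufficiently large, and let $cx\ge c_0$ be the inequality constructed in Theorem 4.6. Let $n\le n^*\le n+n/(\log n)^3$. If $c^*\in\mathbb R^{E_{n^*}}$ agrees with $c$ on $E_n$ and satisfies the triangle inequality, then $c^*x\ge c_0$ is valid for* GTSP($n^*$) *and*
$$\rho(c^*)\le\left(\tfrac89+\eta\right)|E_{n^*}|.$$

**Proof.** Skipping the new nodes does not lengthen a tour, which proves validity. It also turns an extremal Hamiltonian cycle $H^*$ of $K_{n^*}$ into an extremal Hamiltonian cycle $H$ of $K_n$. Every edge of $H$ that is not in $H^*$ replaces a path of the same length, and so belongs to $\Delta_{c^*}(u)$ for some new node $u$. Thus an equation (4.4) that holds for $c$ also holds for $c^*$, unless one of its cells lies in such a set.

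Fix a new node $u$ and a block. Suppose that $\Delta_{c^*}(u)$ contains $25h$ pairwise disjoint side cells of the block. Choose greedily $h$ of them, $(s_\alpha,t_\alpha)$, whose ends on each line are at least 7 edges apart.

The cells $(s_\alpha+1,t_\alpha+1)$ define an array with $p=1$. So for some $\alpha\neq\beta$, both $(s_\alpha+1,t_\beta+1)$ and $(s_\beta+1,t_\alpha+1)$ belong to $Z$. By (3.5), $g(s_\alpha,t_\beta)\ge2$ and $g(s_\beta,t_\alpha)\ge2$.

Let $L$ be the sum of the $c^*$-lengths of the edges from $u$ to the four ends of $(s_\alpha,t_\alpha)$ and $(s_\beta,t_\beta)$. These two side cells lie in $\Delta_{c^*}(u)$, so $L=2r+2$. The triangle inequality for $(s_\alpha,t_\beta)$ and $(s_\beta,t_\alpha)$ gives $L\ge2r+4$, a contradiction.

Hence $\Delta_{c^*}(u)$ contains at most $50hN$ side cells of each block. All new nodes together affect $O(n^2/\log n)$ equations, and at least $(\theta-o(1))|E_n|$ equations remain. Since $|E_{n^*}|=(1+o(1))|E_n|$, the theorem follows. □

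We do not know whether $D(n)/|E_n|$ converges. By (1.1), all its limit points lie between $1/9$ and $2/3$.
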